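# On the Regret of Tail-Controlled Individualized Decision Rules: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individualized decision rule (IDR) chosen for its mean outcome may serve its worst-off recipients badly. Qi, Pang and Liu therefore estimate IDRs by maximizing a smoothed, kernel-penalized conditional value at risk (CVaR). Their main theorem bounds the regret by a multiple of $n^{-w/(2w+1)}$ when the approximation error is $O(\lambda^w)$, where $\lambda$ is the penalty level and $0<w\le1$. We give a short proof. Its probabilistic content is Markov's inequality and one induction on the sample size, in which each observation is absorbed by moving the center of the penalty. No Rademacher averages, covering numbers or bounds on the norm of the estimator are needed. We assume bounded outcomes, known propensities bounded away from zero, and a separable reproducing kernel Hilbert space whose kernel has an integrable diagonal. For a suitable $\lambda$, every global maximizer attains the original rate. For a smaller $\lambda$, the same proof gives the faster rate $n^{-w/(w+1)}$.

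**Keywords and Phrases:** Conditional value at risk; Individualized decision rules; Kernel methods; Non-convex surrogate loss; Regret bounds

## 1 Introduction

Patients differ in how they respond to treatment, and an individualized decision rule uses their covariates to decide who receives what. Such rules are usually ranked by mean outcome. A good mean can hide a minority of very poor outcomes, and in medicine this minority is often the main concern.

For this reason, Qi, Pang and Liu (2023) rank a rule $d$ by the average of the lowest $\gamma$-fraction of its outcome $R(d)$. In the variational form of Rockafellar and Uryasev (2000), the problem is

$$
\max_d\ \sup_{\alpha\in\mathbb R}\Big\{\alpha-\frac1\gamma\,\mathbf E\big[(\alpha-R(d))_+\big]\Big\}. \tag{1}
$$

They write $d=\operatorname{sign}(f)$, smooth the empirical objective, and penalize $f$ in a reproducing kernel Hilbert space (RKHS). Their main statistical result, Theorem 4.3, is a finite sample regret bound for this estimator. A proof must deal with two difficulties: the objective is not concave in $f$, and the threshold $\alpha$ is estimated together with $f$. In this paper we handle both with one elementary induction.

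### 1.1 Related Literature

Regret bounds for kernel-based IDRs under the mean criterion go back to Zhao et al. (2012) for the hinge loss and Zhou et al. (2017) for the smoothed ramp loss. For a non-convex loss, the customary analysis confines the estimator to a ball of radius $O(\lambda^{-1/2})$. It then applies concentration, symmetrization, a contraction inequality, and a bound on the Rademacher average of the ball (Bartlett and Mendelson, 2002). The resulting estimation error has order $(n\lambda)^{-1/2}$. Qi, Pang and Liu describe their analysis as similar to that of Zhou et al., with additional work for $\alpha$. We have not seen the supplement containing their proofs, so our comparison rests on that description.

Among later works, Lee, Park and Shin (2020) treat the CVaR threshold in supervised learning by contraction on a product class. Fan, Qi and Xu (2025) study criterion (1) for policy classes of VC type, without a surrogate. For the mean criterion, Wang (2026) obtains an estimation error of order $(n\lambda)^{-1}$ for convex losses by strong convexity, and slower rates for non-convex losses.

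Our argument borrows four ideas:

- Treating one observation at a time and comparing two maximizers comes from the proofs of the contraction inequality by Meir and Zhang (2003) and Maurer (2016). These are the closest precedents.
- Exchanging an observation with an independent copy is familiar from stability analysis (Bousquet and Elisseeff, 2002).
- Keeping a negative quadratic term inside the supremum is the idea behind offset complexities (Liang, Rakhlin and Sridharan, 2015).
- The factor two between a randomized rule and its majority vote is standard in PAC-Bayes theory (Langford and Shawe-Taylor, 2002).

Up to a constant, our Lemma 3.1 could also be derived from symmetrization, Lemma 7 of Maurer (2016), and a second moment computation. What we add is a direct proof that replaces these three stages by one.

### 1.2 Main Contributions and Outline

We prove the theorem of Qi, Pang and Liu without using any of their intermediate results. The main simplification is to keep the penalty in the empirical process and let its center vary. The required bound then follows by induction and completing a square, with $\alpha$ as one more coordinate. Their Fisher consistency theorem and excess value bound both follow from a midpoint identity. McDiarmid's inequality is used only to improve the dependence on the confidence level.

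Keeping the penalty also lowers the estimation error to order $(n\lambda)^{-1}+n^{-1/2}$. This gives the rate $n^{-w/(w+1)}$ under the same assumptions, with a smaller $\lambda$.

The original statement specifies neither the penalty level nor a condition on the kernel. We make both explicit, and show that neither can simply be omitted.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses the assumptions. Complete proofs are in the Appendix.

## 2 The CVaR Criterion and Its Estimation

### 2.1 Notation and Basic Settings

We observe independent copies $Z_1,\dots,Z_n$ of $Z=(X,A,R)$, with covariates $X\in\mathcal X$, treatment $A\in\{-1,1\}$ and outcome $R$. The propensity $\pi(a|x)=\Pr(A=a\mid X=x)$ is known. We write $Ph=\mathbf E h(Z)$ and $P_nh=n^{-1}\sum_i h(Z_i)$, and take $\operatorname{sign}(0)=1$.

**Assumption 2.1.** There are constants $c,C_0>0$ such that, almost surely, $\pi(a|X)\ge c$ for $a=\pm1$ and $R\in I:=[-C_0,C_0]$.

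**Assumption 2.2.** $\mathcal H$ is a separable RKHS of measurable functions on $\mathcal X$, and its kernel satisfies $\kappa^2:=\mathbf E\,k(X,X)<\infty$.

Both assumptions hold throughout Sections 2 and 3 and the Appendix. We discard a null set so that the bounds in Assumption 2.1 hold everywhere. Separability is needed only for measurability. The moment condition covers every bounded kernel, and also the linear kernel when $X$ is square integrable.

### 2.2 Value Function and Surrogate

Fix $\gamma\in(0,1]$. For a measurable rule $d:\mathcal X\to\{-1,1\}$ and $\alpha\in\mathbb R$, put

$$
g_\alpha(r)=\alpha-\frac{(\alpha-r)_+}{\gamma},\qquad
M_{0,\gamma}(d,\alpha)=\mathbf E\Big[\frac{\mathbb I(A=d(X))}{\pi(A|X)}\,g_\alpha(R)\Big],\qquad
M^*=\sup_{d,\alpha}M_{0,\gamma}(d,\alpha).
$$

Under the usual causal assumptions of consistency and no unmeasured confounding, $M_{0,\gamma}(d,\alpha)$ is the expression in braces in (1). The *regret* of $(d,\alpha)$ is $M^*-M_{0,\gamma}(d,\alpha)$.

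For a fixed $\delta>0$, the indicator is smoothed by

$$
S(u)=\begin{cases}
0,&u\le-\delta,\\
(1+u/\delta)^2/2,&-\delta<u\le0,\\
1-(1-u/\delta)^2/2,&0<u\le\delta,\\
1,&u>\delta.
\end{cases}
$$

This function is differentiable, with $0\le S'\le1/\delta$ and $S(u)+S(-u)=1$. For $z=(x,a,r)$, define

$$
h_{f,\alpha}(z)=\frac{S(af(x))}{\pi(a|x)}\,g_\alpha(r),\qquad M_S(f,\alpha)=Ph_{f,\alpha}.
$$

Let $M_S^*$ be the supremum of $M_S$ over all measurable $f$ and all $\alpha$. For $\lambda>0$, the estimator and the approximation error of Qi, Pang and Liu are

$$
(\hat f,\hat\alpha)\in\operatorname*{argmax}_{f\in\mathcal H,\ \alpha\in\mathbb R}\Big\{P_nh_{f,\alpha}-\frac\lambda2\|f\|_{\mathcal H}^2\Big\}, \tag{2}
$$

$$
\mathcal A(\lambda)=M_S^*-\max_{f\in\mathcal H,\ \alpha\in\mathbb R}\Big\{Ph_{f,\alpha}-\frac\lambda2\|f\|_{\mathcal H}^2\Big\}. \tag{3}
$$

## 3 Analysis of the Regret

### 3.1 Fisher Consistency and Excess Value Bound

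We read $S(f(x))$ as the probability with which a randomized rule assigns treatment 1. This rule lies halfway between $\operatorname{sign}(f)$ and another randomized rule, and no randomized rule has value above $M^*$. That observation gives the following result.

**Proposition 3.1.** *We have $M_S^*=M^*$. For every measurable $f$ and every $\alpha\in\mathbb R$,*

$$
M^*-M_{0,\gamma}(\operatorname{sign}(f),\alpha)\le2\,\{M^*-M_S(f,\alpha)\}.
$$

This is Theorem 4.2 of Qi, Pang and Liu. Their Theorem 4.1, on Fisher consistency, is the case in which the right side vanishes.

### 3.2 Estimation Error

We first restrict the threshold to the range of the outcome.

**Proposition 3.2.** *The maxima in (2) and (3) are attained on $\mathcal H\times I$. For every solution of (2), projecting $\hat\alpha$ onto $I$ leaves the function $g_{\hat\alpha}$ unchanged on $I$.*

The next lemma is the core of the argument. Its vectors $v_1$ and $v_2$ will account for $f(x)$ and $\alpha$, respectively.

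**Lemma 3.1.** *Let $\Theta$ be a nonempty subset of a separable Hilbert space $\mathcal K$, and let $h_\theta$, $\theta\in\Theta$, be uniformly bounded measurable functions. Suppose that measurable $\mathcal K$-valued maps $v_1,v_2$ satisfy*

$$
|h_\theta(z)-h_{\theta'}(z)|\le\sum_{j=1}^2|\langle v_j(z),\theta-\theta'\rangle|\qquad\text{for all }z,\theta,\theta', \tag{4}
$$

*and that $V:=\mathbf E\|v_1(Z)\|^2+\mathbf E\|v_2(Z)\|^2<\infty$. Then*

$$
\mathbf E\sup_{\theta\in\Theta}\big\{n(P_n-P)h_\theta-\|\theta\|^2\big\}\le2nV.
$$

We prove the lemma for all the penalties $\|\theta-b\|^2$, $b\in\mathcal K$, at once. Removing one observation then costs $2V$ and only moves the center $b$.

### 3.3 Convergence Rate

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $n\ge1$, $\lambda>0$ and $0<\epsilon<1$, and put*

$$
B=\frac{2C_0}{c\gamma},\qquad
\rho=2\mathcal A(\lambda)+\frac{8B^2\kappa^2}{\delta^2n\lambda}+\frac{3B}{\sqrt n}.
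$$

*With probability at least $1-\epsilon$, every solution of (2) satisfies*

$$
M^*-M_{0,\gamma}(\operatorname{sign}(\hat f),\hat\alpha)\le\min\Big\{\frac\rho\epsilon,\ \ \rho+6B\sqrt{\frac{\log(1/\epsilon)}n}\Big\}. \tag{5}
$$

**Corollary 3.1.** *Under the same assumptions, take $\lambda=\lambda_n$ and suppose that $\mathcal A(\lambda_n)\le C_1\lambda_n^w$ for some $w\in(0,1]$.*

*(a) If $\lambda_n\asymp n^{-1/(2w+1)}$, or more generally $n^{-(w+1)/(2w+1)}\lesssim\lambda_n\lesssim n^{-1/(2w+1)}$, then with probability at least $1-\epsilon$,*

$$
M^*-M_{0,\gamma}(\operatorname{sign}(\hat f),\hat\alpha)\le C_2\,n^{-w/(2w+1)}.
$$

*(b) If $\lambda_n\asymp n^{-1/(w+1)}$, the right side can be replaced by $C_2\,n^{-w/(w+1)}$.*

*In both cases one may take $C_2=C\big(1+\sqrt{\log(1/\epsilon)}\big)$, where $C$ depends only on $C_0,C_1,c,\gamma,\delta,\kappa$ and the constants in the choice of $\lambda_n$.*

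Part (a) is Theorem 4.3 of Qi, Pang and Liu. They do not specify how $C_2$ depends on $\epsilon$, so the bound $\rho/\epsilon$ from Markov's inequality already gives their statement. When $w=1$, part (b) improves $n^{-1/3}$ to $n^{-1/2}$. Since (5) holds for each fixed $n$, the kernel may change with $n$ as long as $\kappa$ and $C_1$ stay bounded.

## 4 Discussion

Some restriction on $\lambda_n$ is necessary. With $\lambda_n\equiv1$ and $C_1$ large, the hypothesis on $\mathcal A(\lambda_n)$ holds even for $\mathcal H=\{0\}$, where the estimated rule ignores the data.

Some restriction on the kernel is also necessary. Let $X$ take the values $j=2,3,\dots$ with probabilities $p_j\propto1/(j\log^2j)$. Let $\pi\equiv1/2$, $R=\mathbb I(A=-1)$, and $\|f\|_{\mathcal H}^2=\sum_j2^{-j}f(j)^2$. Since $g_\alpha(r)\le r$, we have $M_{0,\gamma}(d,\alpha)\le\Pr(d(X)=-1)$. The choice $f\equiv-\delta$, $\alpha=1$ shows that $M^*=M_S^*=1$ and $\mathcal A(\lambda)\le\lambda\delta^2/4$. However, $\hat f$ vanishes at every unobserved $j$, where it therefore assigns the wrong treatment. For every $\lambda>0$, the regret is at least $\sum_{j\ge n+2}p_j\asymp1/\log n$.

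Like the original theorem, our results concern global solutions of (2). They do not cover arbitrary stationary points returned by a difference-of-convex algorithm. We also do not address a data-driven choice of $\lambda_n$.

## Appendix: Proofs

### A.1 Proof of Proposition 3.1

Fix $\alpha$ and let $q_a(x)=\mathbf E[g_\alpha(R)\mid X=x,A=a]$. For measurable $p:\mathcal X\to[0,1]$, put

$$
W(p)=\mathbf E\big[p(X)q_1(X)+(1-p(X))q_{-1}(X)\big].
$$

Conditioning on $(X,A)$ and using $S(-u)=1-S(u)$ gives $M_{0,\gamma}(d,\alpha)=W(\mathbb I(d=1))$ and $M_S(f,\alpha)=W(S(f))$. For every $p$,

$$
W(p)\le W(\mathbb I(q_1\ge q_{-1}))\le M^*.
$$

Thus $M_S^*\le M^*$, and equality holds because $M_S(\delta d,\alpha)=M_{0,\gamma}(d,\alpha)$.

The function $p=2S(f)-\mathbb I(f\ge0)$ takes values in $[0,1]$. Since $W$ is affine,

$$
2M_S(f,\alpha)=M_{0,\gamma}(\operatorname{sign}(f),\alpha)+W(p)\le M_{0,\gamma}(\operatorname{sign}(f),\alpha)+M^*.\qquad\square
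$$

### A.2 Proof of Proposition 3.2

Let $\bar\alpha$ be the projection of $\alpha$ onto $I$. For every $r\in I$,

$$
g_{\bar\alpha}(r)-g_\alpha(r)=\eta(\alpha):=(-C_0-\alpha)_++(\gamma^{-1}-1)(\alpha-C_0)_+\ge0.
$$

Hence projection does not decrease either objective. A maximizing sequence in $\mathcal H\times I$ is bounded, so it has a weakly convergent subsequence. Weak convergence in $\mathcal H$ implies pointwise convergence. The limit is therefore a maximizer, by bounded convergence and weak lower semicontinuity of the norm.

Suppose that a solution of (2) has $\eta(\hat\alpha)>0$. Projection would strictly improve it unless $S(A_i\hat f(X_i))=0$ for all $i$. In that case $S'$ also vanishes at these points, so the derivative of the objective along $t\mapsto(t\hat f,\hat\alpha)$ at $t=1$ is $-\lambda\|\hat f\|_{\mathcal H}^2$. Optimality forces $\hat f=0$, which contradicts $S(0)=1/2$. Thus $\eta(\hat\alpha)=0$. $\square$

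### A.3 Proof of Lemma 3.1

By (4) and bounded convergence, the expression inside the supremum is continuous in $\theta$. By separability and monotone convergence, we may therefore assume that $\Theta$ is finite. For $b\in\mathcal K$, define

$$
G_m(b)=\max_{\theta\in\Theta}\Big\{\sum_{i=1}^m\big(h_\theta(Z_i)-Ph_\theta\big)-\|\theta-b\|^2\Big\}. \tag{6}
$$

We show by induction that $\mathbf EG_m(b)\le2mV$ for every $b$. This is clear for $m=0$. Assume it for $m$, fix $b$, and write $\Psi(\theta)$ for the expression in braces in (6).

Completing the square gives, for every $v\in\mathcal K$,

$$
\Psi(\theta)+4\langle v,\theta-b\rangle\le G_m(b+2v)+4\|v\|^2.
$$

Add this inequality for $(\theta,v)$ to the same inequality for $(\theta',-v)$. Since $\theta$ and $\theta'$ may be interchanged,

$$
\Psi(\theta)+\Psi(\theta')+4|\langle v,\theta-\theta'\rangle|\le G_m(b+2v)+G_m(b-2v)+8\|v\|^2. \tag{7}
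$$

Now condition on $Z_1,\dots,Z_m$, write $\mathbf E_m$ for the conditional expectation, and put $Z=Z_{m+1}$. Let $T=t(Z)$ be the maximizer in $G_{m+1}(b)$, with ties broken in a fixed order. Let $T'=t(Z')$, where $Z'$ is a further independent observation. Conditionally, $T'$ has the law of $T$ and is independent of $Z$. Hence $\mathbf E_m\Psi(T)=\mathbf E_m\Psi(T')$ and $\mathbf E_m[Ph_T]=\mathbf E_m[h_{T'}(Z)]$, where $Ph_T$ denotes the function $\theta\mapsto Ph_\theta$ evaluated at $T$. Using these identities, then (4), and then (7), we obtain

$$
\begin{aligned}
\mathbf E_mG_{m+1}(b)
&=\mathbf E_m\Big[\tfrac12\Psi(T)+\tfrac12\Psi(T')+h_T(Z)-h_{T'}(Z)\Big]\\
&\le\frac14\sum_{j=1}^2\mathbf E_m\Big[\Psi(T)+\Psi(T')+4|\langle v_j(Z),T-T'\rangle|\Big]\\
&\le\frac14\sum_{j=1}^2\mathbf E_m\Big[G_m\big(b+2v_j(Z)\big)+G_m\big(b-2v_j(Z)\big)\Big]+2V.
\end{aligned}
$$

The four centers $b\pm2v_j(Z)$ are independent of $Z_1,\dots,Z_m$. By the induction hypothesis, each of the four $G_m$ terms has expectation at most $2mV$. Therefore $\mathbf EG_{m+1}(b)\le2(m+1)V$. The lemma is the case $m=n$, $b=0$. $\square$

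### A.4 Proof of Theorem 3.1

Let $\Theta=\mathcal H\times I$ and write $\theta=(f,\alpha)$. By Proposition 3.2, we may assume that $\hat\theta=(\hat f,\hat\alpha)\in\Theta$, and we may fix a maximizer $\theta_\lambda=(f_\lambda,\alpha_\lambda)\in\Theta$ in (3). Define

$$
\Delta=\mathcal A(\lambda)+\sup_{\theta\in\Theta}\Big\{(P_n-P)(h_\theta-h_{\theta_\lambda})-\frac\lambda2\|f\|_{\mathcal H}^2\Big\}.
$$

Optimality in (2) gives $P_n(h_{\hat\theta}-h_{\theta_\lambda})-\frac\lambda2\|\hat f\|_{\mathcal H}^2\ge-\frac\lambda2\|f_\lambda\|_{\mathcal H}^2$. Taking $\theta=\hat\theta$ in the supremum, we find

$$
\Delta\ge\mathcal A(\lambda)+Ph_{\theta_\lambda}-\frac\lambda2\|f_\lambda\|_{\mathcal H}^2-Ph_{\hat\theta}=M_S^*-M_S(\hat f,\hat\alpha)\ge0.
$$

By Proposition 3.1, every solution of (2) has regret at most $2\Delta$.

It remains to bound $\Delta$. For $\alpha,r\in I$ we have $|g_\alpha(r)|\le2C_0/\gamma$, and $g_\alpha(r)$ is $\gamma^{-1}$-Lipschitz in $\alpha$. Hence, on $\Theta$,

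$$
|h_\theta|\le B,\qquad
|h_\theta(z)-h_{\theta'}(z)|\le\frac B\delta|f(x)-f'(x)|+\frac B{2C_0}|\alpha-\alpha'|.
$$

Give $\mathcal K=\mathcal H\times\mathbb R$ the Hilbert norm

$$
\|\theta\|^2=\frac{n\lambda}2\|f\|_{\mathcal H}^2+\frac{B\sqrt n}{C_0^2}\,\alpha^2.
$$

By the reproducing property, (4) holds with

$$
v_1(z)=\Big(\frac{2B\,k(x,\cdot)}{\delta n\lambda},\,0\Big),\qquad
v_2(z)=\Big(0,\,\frac{C_0}{2\sqrt n}\Big),\qquad
V=\frac{2B^2\kappa^2}{\delta^2n\lambda}+\frac B{4\sqrt n}.
$$

On $\Theta$, the $\alpha$-term of $\|\theta\|^2$ is at most $B\sqrt n$. Also, $(P_n-P)h_{\theta_\lambda}$ has mean zero. Lemma 3.1, divided by $n$, therefore gives

$$
\mathbf E\Delta\le\mathcal A(\lambda)+2V+\frac B{\sqrt n}=\frac\rho2.
$$

Markov's inequality yields $\Pr(2\Delta>\rho/\epsilon)\le\epsilon$, which is the first bound in (5).

For the second bound we use the inequality of McDiarmid (1989): if a measurable function $F$ of $n$ independent variables changes by at most $L$ when any one variable is replaced, then $\Pr(F>\mathbf EF+t)\le\exp\{-2t^2/(nL^2)\}$ for $t>0$. It applies to $\Delta$ with $L=4B/n$, and $t=3B\sqrt{\log(1/\epsilon)/n}$ makes the probability at most $\epsilon$. Both bounds in (5) are deterministic, so we may use the smaller one. $\square$

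### A.5 Proof of Corollary 3.1

By the second bound in (5), with probability at least $1-\epsilon$ the regret is at most a constant multiple of

$$
\big(1+\sqrt{\log(1/\epsilon)}\big)\big\{\lambda_n^w+(n\lambda_n)^{-1}+n^{-1/2}\big\}.
$$

In case (a), each term in braces is $O(n^{-w/(2w+1)})$. In case (b), each is $O(n^{-w/(w+1)})$, because $w\le1$. $\square$
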